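# LOWER BOUNDS FOR GMRES WITH CONSTANT COEFFICIENT SINGULAR PRECONDITIONERS FOR AN ELLIPTIC CAUCHY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eldén and Simoncini proposed solving ill-posed Cauchy problems with variable coefficients by GMRES, preconditioned by a low-rank solver for constant coefficients. We study how much this can gain for an elliptic equation in a rectangle. The preconditioner may multiply the sine coefficients by arbitrary nonnegative numbers. Let $n_\delta\asymp\log(1/\delta)$ be the number of singular values above the noise level $\delta$. Unpreconditioned GMRES satisfies the discrepancy principle within $n_\delta+O(1)$ steps. For the lateral coefficient $1-\varepsilon\cos x$, with any sufficiently small fixed $\varepsilon>0$, we prove that the best such preconditioner on the first $n_\delta^{1+\gamma}$ modes needs $(1+o(1))n_\delta$ steps in the worst case as $\delta\to0$. Here $\gamma>0$ is a constant. For $\varepsilon=0$ one step suffices. For every nonconstant, even, periodic coefficient that is analytic and close to 1 in a suitable complex strip, these preconditioners need at least $n_\delta^\gamma$ steps. For the cosine coefficient and the data $\sin x$, we also determine the smallest residual attainable with any rank, and show that it decays no faster than geometrically.

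## 1. Introduction

Fast solvers for constant coefficients are classical preconditioners for well-posed elliptic problems, where they give convergence rates independent of the resolution [2, 5]. Eldén and Simoncini [4] carried this idea over to ill-posed Cauchy problems

$$Af=b. \tag{1.1}$$

The high frequencies of the fast solver are cut off. This gives a singular approximate inverse $M$ of rank $m$, and GMRES is applied to $AM$. Their analysis assumes that the nonsingular block in the Schur form of $AM$ is well conditioned. It shows that the residual reaches the order of the perturbation within $m$ steps, and in their experiments far fewer steps suffice; see also [14].

It is natural to hope that $m$ can be replaced by a much smaller number when the coefficients are nearly constant. We show that for small noise levels this is not possible in general.

We consider the equation $(\beta(y)u_y)_y+(\alpha(x)u_x)_x=0$, with Cauchy data at $y=0$. A truncated solver for any such equation with constant $\alpha$ multiplies the sine coefficients of the data by nonnegative numbers. We allow *all* nonnegative multipliers, which may be tuned to $\alpha$, $\beta$ and the noise level $\delta$. Let $n_\delta$ be the number of singular values of $A$ above $\delta$. We prove the following results, in which $\gamma>0$ depends only on the coefficients.

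- Let $\alpha=1-\varepsilon\cos x$, with $\varepsilon>0$ small and fixed. The best multiplier on the first $n_\delta^{1+\gamma}$ modes needs $n_\delta+O(n_\delta^{1-\gamma})$ steps to satisfy the discrepancy principle in the worst case. The fraction of steps that it can save, compared with no preconditioning, tends to zero with $\delta$ (Theorem 5.1).
- Let $\alpha$ be any nonconstant coefficient satisfying the analyticity assumption (H) of Section 2. Then the same preconditioners need more than $n_\delta^\gamma$ steps in the worst case (Theorem 5.1). Moreover, no positive multiplier of large rank can cluster a fixed fraction of the nonzero eigenvalues (Theorem 3.3).
- Let $\alpha=1-\varepsilon\cos x$ with $0<\varepsilon<1$, and let the data be $\sin x$. Whatever the rank, $n$ steps never do better than least squares over the first $n$ sine functions. This bound is attained, and it excludes superlinear convergence (Theorem 4.2).

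Regularized fast-transform preconditioners for ill-posed problems go back to [11], and other preconditioners for GMRES in this setting are studied in [7]. Conditions under which a problem with nearby coefficients is a good preconditioner for the Helmholtz equation are given in [9]. The closest negative results known to us are those of Serra Capizzano and Tyrtyshnikov [15] and of Noutsos, Serra Capizzano and Vassalos [12]. They limit the clustering and spectral equivalence that matrix algebras can achieve for multilevel Toeplitz matrices.

Spectral statements of that kind do not by themselves bound GMRES residuals from below. Eigenvalues do not determine the residuals [10], and even the ideal GMRES bound can overestimate them by an arbitrary factor [17]. Our bounds concern the residuals themselves, and for the cosine coefficient they give the leading constant of the optimal iteration count.

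Section 2 describes the problem. In Section 3 we show that the preconditioned eigenvalues cannot cluster. In Section 4 we show that the cosine coefficient makes $A$ totally nonnegative in the sine basis, a property that every nonnegative multiplier preserves. The iteration counts are derived in Section 5.

**1.1. Notation.** We identify $L^2(0,\pi)$ with $\ell^2$ through the basis $e_k=\sqrt{2/\pi}\sin kx$, and write $\|\cdot\|$ for its norm. The orthogonal projector onto $E_N=\operatorname{span}\{e_1,\dots,e_N\}$ is $P_N$. The subvector of $v$ with index set $I$ is $v_I$. The set of real polynomials $p$ of degree at most $n$ with $p(0)=1$ is $\mathbb P_n$.

The constants $c,C>0$ may change from line to line. They may depend on $\alpha$, $\beta$ and the discrepancy factor $\tau$, but never on $N$, $\delta$ or the preconditioner. Arithmetic is exact, and GMRES starts from zero.

## 2. The Cauchy problem and its singular preconditioners

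Consider

$$
\begin{aligned}
(\beta(y)u_y)_y+(\alpha(x)u_x)_x&=0, && 0<x<\pi,\quad 0<y<1,\\
u(0,y)=u(\pi,y)&=0,\\
u(x,0)=b(x),\qquad u_y(x,0)&=0,
\end{aligned} \tag{2.1}
$$

where $f=u(\cdot,1)$ is sought. This is the problem of [4, Section 6.3] without the convection term. As there, $\beta$ is positive and piecewise constant. Put $T=\int_0^1\beta^{-1/2}dy$. Except in Section 4.1, we assume:

**(H)** The function $\alpha$ is even, $2\pi$-periodic and real on the real axis. In the strip $|\operatorname{Im}x|<2T$ it is holomorphic and satisfies $|\alpha-1|\le1/2$.

The coefficient $1-\varepsilon\cos x$ satisfies (H) when $0\le\varepsilon\le1/(2\cosh2T)$.

Let $Lv=-(\alpha v')'$, with Dirichlet conditions. Denote its eigenvalues by $\omega_1^2<\omega_2^2<\cdots$ and its orthonormal eigenfunctions by $\varphi_j$. Define $w(\nu)=v(1)$, where $(\beta v')'=\nu v$, $v(0)=1$ and $v'(0)=0$. Separation of variables gives (1.1) with $A=w(L)^{-1}$.

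The function $w$ is entire of order $1/2$. Its zeros are the negatives of the Neumann–Dirichlet eigenvalues $\mu_j$ of $-(\beta v')'$. Hadamard's factorization theorem and the minimax principle give

$$w(\nu)=\prod_{j\ge1}(1+\nu/\mu_j),\qquad cj^2\le\mu_j\le Cj^2. \tag{2.2}$$

We also have

$$ce^{T\omega}\le w(\omega^2)\le Ce^{T\omega},\qquad\omega\ge0. \tag{2.3}$$

Indeed, across a layer of thickness $h$, the nonnegative vector $(v,\sqrt\beta\,v'/\omega)$ is multiplied by a matrix with entries $\cosh(\omega h/\sqrt\beta)$ and $\sinh(\omega h/\sqrt\beta)$. At an interface its second component is multiplied by a positive constant.

With $\ell=\int_0^\pi\alpha^{-1/2}dx$, the Sturm–Liouville asymptotics read $\omega_j=\pi j/\ell+O(1)$. Hence the eigenvalues $\sigma_j=1/w(\omega_j^2)$ of $A$ satisfy

$$ce^{-\kappa j}\le\sigma_j\le Ce^{-\kappa j},\qquad n_\delta:=\#\{j:\sigma_j>\delta\}=\kappa^{-1}\log(1/\delta)+O(1), \tag{2.4}$$

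where $\kappa=\pi T/\ell$.

The preconditioners that we study form the classes

$$\mathcal M_m=\Big\{\sum_{k=1}^m d_ke_ke_k^*:\ d_k\ge0\Big\}.$$

Truncated solvers for constant $\alpha$ belong to these classes, with or without an additional Tikhonov filter. The $n$th residual of right-preconditioned GMRES satisfies

$$\|r_n\|=\min_{p\in\mathbb P_n}\|p(AM)b\|.$$

**DEFINITION 2.1.** *Fix $\tau>1$. The worst-case iteration count $n(M,\delta)$ is the least $n$ such that $\|r_n\|\le\tau\delta$ for all $b=Af+\eta$ with $\|f\|\le1$ and $\|\eta\|\le\delta$. It is infinite if there is no such $n$.*

Without preconditioning, the polynomial $\prod_{j\le n}(1-\lambda/\sigma_j)$ gives $\|r_n\|\le\sigma_{n+1}+\delta$. Thus

$$n(I,\delta)\le n_\delta+C. \tag{2.5}$$

If $\alpha$ is constant, the truncated inverse of rank $n_\delta+C$ needs only one step.

We will work with the finite sections $A_N=P_NA|_{E_N}$, whose eigenvalues we denote by $a_1\ge\dots\ge a_N$. Note that $a_1\le1$.

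**LEMMA 2.2.** *We have $a_N\ge e^{-CN}$. Moreover, $a_j\ge c\,\sigma_je^{-Cj^2/N}$ for $j\le cN$.*

*Proof.* For a unit vector $f\in E_N$, (2.3) and Jensen's inequality give

$$\langle Af,f\rangle\ge c\exp(-T\|L^{1/2}f\|).$$

Since $\|L^{1/2}f\|\le CN$, the first assertion follows.

A unit vector $v\in\operatorname{span}\{\varphi_1,\dots,\varphi_j\}$ satisfies $\|v''\|\le Cj^2$. Therefore

$$\|v-P_Nv\|\le Cj^2/N^2,\qquad\|L^{1/2}(v-P_Nv)\|\le Cj^2/N.$$

For $j\le cN$, the image of this span under $P_N$ has dimension $j$, and on it $\|L^{1/2}f\|\le(\omega_j+Cj^2/N)\|f\|$. The minimax principle and (2.3) complete the proof. □

## 3. The eigenvalues of the preconditioned problem

From now on, $D$ is a positive diagonal matrix of order $N$, and

$$B=A_ND$$

has eigenvalues $\lambda_1\ge\dots\ge\lambda_N>0$. These are the nonzero eigenvalues of $AM$ for $M=DP_N$. The left and right eigenvectors $y_i,u_i$ can be chosen so that $u_i=A_Ny_i$ and $y_i^*u_j=\delta_{ij}$. By Lemma 2.2,

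$$B=\sum_i\lambda_iu_iy_i^*,\qquad A_N=\sum_iu_iu_i^*,\qquad\|u_i\|\le1,\qquad\|y_i\|\le e^{CN}. \tag{3.1}$$

### 3.1. Two estimates in a complex strip

Define the Liouville change of variables $x=\chi(z)$ by $\chi'=\sqrt{\alpha(\chi)}$ and $\chi(0)=0$. By (H) we have $|\chi'|<5/4$, so $\chi$ continues holomorphically to a neighborhood of $|\operatorname{Im}z|\le T$. It is odd, $\chi'$ has no zeros, and $\chi(z+2\ell)=\chi(z)+2\pi$.

The functions $\psi_j=(\chi')^{1/2}\,\varphi_j\circ\chi$ are odd, $2\ell$-periodic and orthonormal on $(0,\ell)$. They satisfy

$$-\psi_j''+Q\psi_j=\omega_j^2\psi_j,$$

where $Q$ is even, periodic, holomorphic and bounded in this strip. Gronwall's inequality for $(\psi_j,\psi_j'/\omega_j)$, first on the real axis and then on vertical lines, gives

$$|\psi_j(z)|\le Ce^{\omega_j|\operatorname{Im}z|}. \tag{3.2}$$

Let $\mathcal U$ be the space of $2\ell$-periodic functions holomorphic near $\Sigma=\{|\operatorname{Im}z|\le T/2\}$, and put $|U|_\infty=\max_\Sigma|U|$. On the real axis we also regard $U$ as a function of $x$. Its sine coefficients and inner products refer to that variable.

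The next lemma is a one-dimensional instance of the known relation between eigenfunction expansions and analytic continuation, cf. [1].

**LEMMA 3.1.** *For odd $U\in\mathcal U$,*

$$\|A_N^{-1/2}P_NU\|\le C|U|_\infty. \tag{3.3}$$

*There is a linear map $\mathcal E$ from $\mathbb C^N$ to the odd functions in $\mathcal U$ such that*

$$P_N\mathcal Eg=g,\qquad|\mathcal Eg|_\infty\le C\sqrt N\,\|A_N^{-1/2}g\|. \tag{3.4}$$

*Proof.* Put $\tilde U=(\chi')^{1/2}U$. For $t\ge0$ and $|\operatorname{Im}z|+t\le T/2$, consider the Volterra equation

$$\Phi(z,t)=\frac{\tilde U(z+it)+\tilde U(z-it)}2+\frac12\int_0^t\!\int_{t'-t}^{t-t'}Q(z+i\zeta)\Phi(z+i\zeta,t')\,d\zeta\,dt'.$$

Picard iteration gives a solution that is odd and periodic in $z$, with $|\Phi|\le C|U|_\infty$. It satisfies $\Phi_{tt}+\Phi_{zz}=Q\Phi$, $\Phi(\cdot,0)=\tilde U$ and $\Phi_t(\cdot,0)=0$. Its coefficient with respect to $\psi_j$ is therefore $\cosh(\omega_jt)\langle U,\varphi_j\rangle$. Bessel's inequality at $t=T/2$ and (2.3) give

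$$\sum_j\sigma_j^{-1}|\langle U,\varphi_j\rangle|^2\le C|U|_\infty^2.$$

Thus $|\langle U,f\rangle|\le C|U|_\infty\|A_N^{1/2}f\|$ for all $f\in E_N$, which proves (3.3).

By (2.4) and Lemma 2.2, there is $J\le CN$ with $\sigma_{J+1}\le a_N/2$. The section $\hat A_N$ of $\hat A=\sum_{j\le J}\sigma_j\varphi_j\varphi_j^*$ then satisfies $\hat A_N\succeq A_N/2$. Put $f=\hat A_N^{-1}g$ and $\mathcal Eg=\hat Af$. By (3.2), $|\varphi_j\circ\chi|_\infty\le C\sigma_j^{-1/2}$. Hence

$$|\mathcal Eg|_\infty\le C\sum_{j\le J}\sigma_j^{1/2}|\langle f,\varphi_j\rangle|\le C\sqrt J\,(g^*\hat A_N^{-1}g)^{1/2},$$

and (3.4) follows. □

Applying the first argument to $U=\sin\chi$, with $T$ in place of $T/2$, also shows that $e_1$ belongs to the range of $A$.

Write $\partial=d/dx=(\chi')^{-1}d/dz$. The following lemma is where the variation of $\alpha$ enters.

**LEMMA 3.2.** *If $\alpha$ is not constant, there are $\theta_0\in(0,1/2]$ and a finite set $\Gamma\subset\Sigma$ such that*

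$$|V|_\infty\le C|l|^{-\theta_0}\,|(\partial-il)V|_\infty$$

*for all real $l$ with $|l|\ge1$ and all $V\in\mathcal U$ that vanish on $\Gamma$.*

*Proof.* The function $\operatorname{Im}\chi$ is not constant on either boundary line of $\Sigma$. Otherwise, for some real $a$, the periodic harmonic function $\operatorname{Im}\chi-a\operatorname{Im}z$ would vanish on that line and on the real axis. Then $\chi'$, and hence $\alpha$, would be constant.

Let $\Gamma$ consist of the critical points of $\operatorname{Im}\chi$ along the two boundary lines, within one period. They are finite in number and of finite order. Hence there is $\rho\ge2$ such that, on each segment between consecutive critical points, $\operatorname{Im}\chi$ is monotone and

$$|\operatorname{Im}\chi(z)-\operatorname{Im}\chi(z')|\ge c|z-z'|^\rho.$$

Let $z_0$ be the endpoint of such a segment at which $l\operatorname{Im}\chi$ is smaller. Since $V(z_0)=0$, on the segment we have

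$$V(z)=\int_{z_0}^ze^{il(\chi(z)-\chi(z'))}\,\big((\partial-il)V\big)(z')\,\chi'(z')\,dz'.$$

The exponential has modulus at most $\exp(-c|l||z-z'|^\rho)$, whose integral is at most $C|l|^{-1/\rho}$. The maximum principle gives the result with $\theta_0=1/\rho$. □

### 3.2. Absence of clusters

**THEOREM 3.3.** *Assume (H), with $\alpha$ not constant, and put $\theta=\theta_0/5$. For all sufficiently large $N$, all positive diagonal $D$ and all $t>0$, the interval $[t,Nt]$ contains at most $N^{1-\theta}$ eigenvalues of $A_ND$.*

*Proof.* Scale $D$ so that $t=1$, and put $S=D^{1/2}A_ND^{1/2}$. Suppose that $S$ has $k$ eigenvalues above $N$ and $g>N^{1-\theta}$ eigenvalues in $[1,N]$.

We use the maximal volume principle, cf. [8]: for every subspace of $\mathbb C^N$ of dimension $j$, there is a set $I$ of $j$ indices such that $\|v\|\le N\|v_I\|$ on the subspace. This follows from Cramer's rule, applied to a minor of largest modulus of a basis matrix.

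Choose such a set $I$ for the span of the first $k$ eigenvectors of $S$. Suppose that $v_I=0$, and let $v'$ be the component of $v$ orthogonal to this span. Then $\|v-v'\|\le N\|v'\|$ and $\|v'\|\le\sqrt N\|S^{-1/2}v\|$. Hence

$$\|v\|\le2N^{3/2}\|S^{-1/2}v\|\qquad\text{whenever }v_I=0. \tag{3.5}$$

The vectors with $v_I=0$ in the span of the first $k+g$ eigenvectors form a space $\mathcal Z$ of dimension $g$. Applying the principle again gives a set $X$ of $g$ indices with

$$\|S^{-1/2}v\|\le\|v\|\le N\|v_X\|,\qquad v\in\mathcal Z. \tag{3.6}$$

Fix an integer $h>12/\theta_0$, and put $r=2h|\Gamma|+1$. Since $\theta<\theta_0/4$, for large $N$ there is a set $Y\subset X$ of $r$ indices that exceed $\sqrt N$ and lie in an interval of length $N^{\theta_0/4}$. Put $l=\max Y+1/2$. Then

$$l\ge\sqrt N,\qquad0<l^2-j^2\le4lN^{\theta_0/4}\quad(j\in Y). \tag{3.7}$$

Since $l$ is not an integer, the operators $\partial\pm il$ are invertible on $\mathcal U$. Define

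$$R=(\partial^2+l^2)^{-1}=\frac{(\partial-il)^{-1}-(\partial+il)^{-1}}{2il}.$$

This operator preserves oddness and divides the $j$th sine coefficient by $l^2-j^2$. By Lemma 3.2, we have $|RU|_\infty\le Cl^{-1-\theta_0}|U|_\infty$ if both $(\partial\pm il)^{-1}U$ vanish on $\Gamma$. Consequently,

$$|R^hU|_\infty\le(Cl^{-1-\theta_0})^h|U|_\infty \tag{3.8}$$

holds on a subspace of $\mathcal U$ of codimension at most $2h|\Gamma|=r-1$.

The vectors in $\mathcal Z$ that vanish on $X\setminus Y$ form a space of dimension $r$. It therefore contains some $v\ne0$ for which $U=\mathcal ED^{-1/2}v$ satisfies (3.8). Since $\|A_N^{-1/2}D^{-1/2}v\|=\|S^{-1/2}v\|$, (3.4) and (3.6) give $v_Y\ne0$ and

$$|U|_\infty\le CN^{3/2}\|v_Y\|.$$

The vector $\tilde v=D^{1/2}P_NR^hU$ has entries $v_j/(l^2-j^2)^h$, so $\tilde v_I=0$. Applying (3.7), (3.5), (3.3) and (3.8) in turn, we obtain

$$\frac{\|v_Y\|}{(4lN^{\theta_0/4})^h}\le\|\tilde v\|\le CN^{3/2}|R^hU|_\infty\le CN^3(Cl^{-1-\theta_0})^h\|v_Y\|.$$

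Thus $1\le CN^{3-h\theta_0/4}$, which is false for large $N$. □

The eigenvalues therefore drop by a factor of at least $N$ every $\lceil N^{1-\theta}\rceil$ places. For large $N$ this gives

$$\lambda_{i+j}\le\lambda_i\exp(-jN^{\theta-1}),\qquad j\ge N^{1-\theta}. \tag{3.9}$$

In particular, the block assumed to be well conditioned in [4] has condition number at least $\exp(cN^\theta)$, for every choice of $D$.

## 4. A totally nonnegative example

In this section $\alpha=1-\varepsilon\cos x$, with $0<\varepsilon<1$. Then $L$ is tridiagonal in the sine basis:

$$Le_k=k^2e_k-\varepsilon_ke_{k+1}-\varepsilon_{k-1}e_{k-1},\qquad\varepsilon_k=\varepsilon k(k+1)/2. \tag{4.1}$$

A matrix is *totally nonnegative* (TN) if all its minors are nonnegative, and *totally positive* (TP) if they are all positive. Let $S^-(v)$ count the sign changes of $v$ with zeros omitted. Let $S^+(v)$ be the largest count obtainable by assigning signs to the zeros. We use the following classical facts about finite matrices [6, 13].

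- **(T1)** Products of TN matrices are TN, and every TN matrix is a limit of TP matrices. The inverse of a symmetric positive definite tridiagonal matrix with negative sub- and superdiagonal is TN and has positive entries.
- **(T2)** If $F$ is TN, then $S^-(Fv)\le S^-(v)$. If $F$ is square and TP and $v\ne0$, then $S^+(Fv)\le S^-(v)$. If equality holds in the latter, the first entry of $Fv$, signed as in the count $S^+$, has the sign of the first nonzero entry of $v$.
- **(T3)** A nonsingular TN matrix with positive entries has simple positive eigenvalues. For each $k$, the matrix of eigenvectors for its $k$ largest eigenvalues has all its $k\times k$ minors nonzero and of one sign.

Put $J_j=I+L/\mu_j$ and $G_j=J_j^{-1}$. By (T1), the inverses of the finite sections of $J_j$ are TN with positive entries. They increase entrywise with the order, since the sections are M-matrices. They converge to $G_j$, since they are its Galerkin approximations. Hence $G_j$ is TN with positive entries.

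Products of bounded TN operators are TN, as one sees by taking limits of sections. By (2.2),

$$A=G_1G_2G_3\cdots,$$

with convergence in norm. Thus $A$ is TN. Its entries are positive, because $G_2G_3\cdots$ has a positive diagonal. In particular, (T3) applies to $B$ and $B^*$.

### 4.1. The optimal residual for one right-hand side

The next lemma is a discrete least squares analogue of Smith's improvement theorem for Descartes systems [16].

**LEMMA 4.1.** *Let $F$ be a nonsingular TN matrix of order $N>n\ge1$. If $S^-(f)\le n-1$, then*

$$\|e_1-Ff\|\ge\operatorname{dist}(e_1,FE_n).$$

*Proof.* By (T1) and continuity we may assume that $F$ is TP. Let $f$ minimize $\|e_1-Ff\|$ over the closed set $\{S^-(f)\le n-1\}$. It suffices to show that $f\in E_n$.

We have $f\ne0$, since $F_{11}>0$. Also $r=e_1-Ff\ne0$, by (T2) and $S^+(e_1)=N-1$. Put $j=S^-(f)+1$ and $g=F^*r$. By minimality, $g$ vanishes on the support of $f$. Hence

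$$j\le|\operatorname{supp}f|\le\#\{l:g_l=0\}\le S^+(g)\le S^-(r)\le S^-(Ff)+1\le S^+(Ff)+1\le j.$$

Equality holds throughout. Thus the nonzero entries of $f$ alternate in sign, and $g$ vanishes exactly on the support of $f$.

Since $S^-(Ff)=S^+(Ff)$, we have $(Ff)_1\ne0$. Since adding $e_1$ to $-Ff$ creates a sign change, $(Ff)_1>0$ and $r_1>0$. By (T2), the first nonzero entry of $f$ is positive, and a maximizing sign assignment for $g$ starts with a plus.

Take $l\notin\operatorname{supp}f$, with $i$ support points to its left. The assignment for $g$ has at least $i$ changes up to position $l$, and at least $j-i$ from position $l$ on. Both counts must be exact, so $g_l$ has sign $(-1)^i$.

If $i<j$, this is also the sign of the next nonzero entry of $f$. Adding a small positive multiple of $(-1)^ie_l$ to $f$ would then reduce the residual without creating a sign change. This is impossible, so $\operatorname{supp}f=\{1,\dots,j\}$. □

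**THEOREM 4.2.** *Let $\alpha=1-\varepsilon\cos x$ with $0<\varepsilon<1$, and let $b=e_1$. For all $m,n\ge1$ and all $M\in\mathcal M_m$,*

$$\|r_n\|\ \ge\ \operatorname{dist}(e_1,AE_n)\ \ge\ (c\varepsilon)^n,$$

*where $c$ depends only on $\beta$. The first inequality is an equality for every $M\in\mathcal M_n$ of rank $n$.*

*Proof.* The approximate solution is $f_n=Mq(AM)e_1$, with $\deg q\le n-1$. Evaluate it by Horner's rule, in the first $m$ coordinates. Multiplication by a TN matrix adds no sign change, and addition of a multiple of $e_1$ adds at most one. Thus $S^-(f_n)\le n-1$. The first inequality follows from Lemma 4.1 with $F=A_N$, by letting $N\to\infty$.

If $M\in\mathcal M_n$ has rank $n$, then by (T3) the matrix $A_nD$ has simple eigenvalues, and its left eigenvectors have nonzero first entries. For the latter, suppose that the $k$th left eigenvector $y$ had $y_1=0$. It is also an eigenvector of a power of $DA_n$ that is TP [6], so (T2) would give $S^+(y)\le S^-(y)$, whereas $y_1=0$ implies $S^+(y)>S^-(y)$. Hence $e_1$ is cyclic, and step $n$ minimizes over all of $E_n$. This proves equality.

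For the second inequality, put $G=G_1\cdots G_n$. For $f\in E_n$ we have $Af=Gf'$, where $f'=G_{n+1}G_{n+2}\cdots f$. By (T2), every section of $f'$ has at most $n-1$ sign changes. Lemma 4.1 for the sections of $G$ gives, in the limit,

$$\operatorname{dist}(e_1,AE_n)\ge\operatorname{dist}(e_1,GE_n).$$

The vector $v=J_1\cdots J_ne_{n+1}$ is orthogonal to $GE_n$. By (4.1) and (2.2),

$$|\langle v,e_1\rangle|=\prod_{k=1}^n\frac{\varepsilon_k}{\mu_k}\ge(c\varepsilon)^n.$$

Since $L$ maps $E_k$ into $E_{k+1}$ with norm at most $3k^2$, we have $\|v\|\le w(12n^2)\le C^n$. The distance is at least $|\langle v,e_1\rangle|/\|v\|$. □

Under (H), these data are exact data of a solvable problem, by the remark after Lemma 3.1. The optimal residual can be obtained from the $n$ forward solves $Ae_1,\dots,Ae_n$, without using a constant coefficient solver at all.

### 4.2. Separation of the eigenvalues

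Theorem 3.3 leaves open the possibility that one root of the residual polynomial removes several nearly equal eigenvalues. We now limit how close they can be. The estimate has the form of the log-Hölder bound of Craig and Simon for Jacobi matrices [3]. Here the matrix is dense, and the bound is uniform over all diagonal scalings.

**PROPOSITION 4.3.** *Let $\alpha=1-\varepsilon\cos x$, with $\varepsilon>0$, satisfy (H). For $N\ge2$ and every positive diagonal $D$,*

$$1-\frac{\lambda_j}{\lambda_i}\ge\exp\Big(-\frac{CN\log N}{j-i}\Big),\qquad1\le i<j\le N. \tag{4.2}$$

*Proof.* The set

$$\mathcal C=\{h\in\mathbb R^N:\ [h,A_N]\text{ is TN}\}$$

is a convex cone. We first find a ball in it. For $0\le i<N$, the vector $h_i=P_NG_1\cdots G_ie_1$ lies in $\mathcal C$, because

$$[G_1\cdots G_ie_1,\ A]=G_1\cdots G_i\,[e_1,\ G_{i+1}G_{i+2}\cdots]$$

is a product of TN matrices.

Write $h_i=Fg_i$, where $g_i=J_{i+1}\cdots J_{N-1}e_1\in E_N$ and $F$ is the section of $G_1\cdots G_{N-1}$ of order $N$. Since $F\succeq A_N$, we have $\|F^{-1}\|\le e^{CN}$. Also,

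$$g_{N-1}=e_1,\qquad Lg_i=\mu_i(g_{i-1}-g_i)\quad(1\le i<N).$$

Solve (4.1) for $e_{k+1}$ and use induction. This expresses $e_k$ in terms of $g_{N-k},\dots,g_{N-1}$, with coefficients whose absolute values sum to at most $(CN^2)^{k-1}$.

Consequently, every vector of norm at most $2\rho$, where $\rho=N^{-CN}$, is a combination of the $h_i$ with coefficients in $[-1,1]$. Thus $\mathcal C$ contains the ball of radius $2\rho$ about $\sum_ih_i$. Moving the center slightly, we obtain a ball of radius $\rho$ in $\mathcal C$ whose center $h$ satisfies $\|h\|\le2N$ and $c_i:=y_i^*h\ne0$ for all $i$.

The Krylov matrices $K_k=[h,Bh,\dots,B^{k-1}h]$ are TN. This follows by induction from the identity

$$[g,BK_k]=[g,A_N]\begin{bmatrix}1&0\\0&DK_k\end{bmatrix},$$

which also shows that $[g,BK_k]$ is TN for every $g\in\mathcal C$. By (T3) and the Cauchy–Binet formula, the linear functional

$$\phi(g)=\det\big([y_1,\dots,y_j]^*[g,BK_{j-1}]\big)$$

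does not change sign on $\mathcal C$. Therefore $|\phi(h)|\ge\rho|\phi(u_j)|/\|u_j\|$.

Both values are scaled Vandermonde determinants, and their quotient is

$$\frac{|\phi(h)|}{|\phi(u_j)|}=|c_j|\prod_{k<j}\Big(1-\frac{\lambda_j}{\lambda_k}\Big).$$

By (3.1), $|c_j|\,\|u_j\|\le2Ne^{CN}$. Hence the product is at least $N^{-CN}$. All its factors are at most 1, and the $j-i$ factors with $k\ge i$ are at most $1-\lambda_j/\lambda_i$. This proves (4.2). □

**COROLLARY 4.4.** *In the setting of Proposition 4.3, let $i_0<\dots<i_d$ be indices whose consecutive differences are at least $g\ge1$. Every polynomial $p$ of degree at most $d$ satisfies*

$$\max_{|z|\le\lambda_{i_d}}|p(z)|\le4^d\exp\Big(\frac{CN\log^2N}g\Big)\max_k|p(\lambda_{i_k})|.$$

*Proof.* On this disk, the $k$th Lagrange basis polynomial is bounded by

$$\prod_{l\ne k}\frac{2\max(\lambda_{i_k},\lambda_{i_l})}{|\lambda_{i_k}-\lambda_{i_l}|}\le2^d\exp\Big(\sum_{l\ne k}\frac{CN\log N}{g|l-k|}\Big).$$

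Sum over $k$ in the interpolation formula. □

## 5. Estimating the number of iterations

We can now state the main result.

**THEOREM 5.1.** *Assume (H), with $\alpha$ not constant, and fix $\tau>1$. Put $\gamma=\theta/8$, with $\theta$ from Theorem 3.3, and let $m=\lfloor n_\delta^{1+\gamma}\rfloor$. For all sufficiently small $\delta$ the following hold.*

*i) Every $M\in\mathcal M_m$ has $n(M,\delta)>n_\delta^\gamma$.*

*ii) If $\alpha=1-\varepsilon\cos x$ with $\varepsilon>0$, then*

$$n_\delta-Cn_\delta^{1-\gamma}\ \le\ \min_{M\in\mathcal M_m}n(M,\delta)\ \le\ n_\delta+C.$$

Two difficulties remain in passing from eigenvalues to residuals. The GMRES polynomial depends on the data, and (3.1) allows the eigenvectors to be exponentially ill-conditioned. We handle both by choosing the data at random.

Put

$$N=\lceil n_\delta^{1+\gamma}\rceil,\qquad s=\lceil n_\delta^{1-\gamma}\rceil,\qquad H=A_N+\delta I.$$

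By Lemma 2.2 and (2.4), there is an integer constant $C_1$ such that, for small $\delta$,

$$a_j\ge\delta e^{4s},\qquad j\le n_\delta-C_1s. \tag{5.1}$$

**LEMMA 5.2.** *Let $n,k\ge0$ and $d\ge1$ be integers with $k+3s\le n_\delta-C_1s$ and $d\le n_\delta^{1-4\gamma}$. Suppose that $B=A_ND$ has the following properties.*

*a) For each $p\in\mathbb P_n$ with $\max_i|p(\lambda_i)|\le N^3$, there is $q\in\mathbb P_d$ with $|p(\lambda_i)-q(\lambda_i)|\le N^{-N}$ for all $i>k$.*

*b) For each $q\in\mathbb P_d$, the inequality $|q(\lambda_i)|<e^{-s}$ holds for at most $s$ indices.*

*If $\delta$ is below a threshold depending only on $\alpha,\beta,\tau$, then there is $\xi\in E_N$ with $\|\xi\|\le1$ such that*

$$\|p(B)H\xi\|\ge2\tau\delta\qquad\text{for all }p\in\mathbb P_n. \tag{5.2}$$

*Proof.* Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{u_1,\dots,u_k\}^\perp$ in $E_N$. For any polynomial $q$, put

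$$X_q=\Pi q(B)=\sum_{i>k}q(\lambda_i)\,\Pi u_i\,y_i^*.$$

We first show that for $q\in\mathbb P_d$, the $s$th singular value $t$ of $X_qH$ satisfies

$$t\ge\delta e^s. \tag{5.3}$$

Since $\|H^{-1}\|\le1/\delta$ and $\|H^{-1}A_N\|\le1$, the $s$th singular values of $X_q$ and $X_qA_N$ are at most $t/\delta$ and $t$, respectively. Hence the $2s$th singular value of

$$X_q^2A_N\Pi=\sum_{i>k}q(\lambda_i)^2(\Pi u_i)(\Pi u_i)^*$$

is at most $t^2/\delta$.

This matrix is positive semidefinite. By b) and (3.1), it dominates $e^{-2s}(\Pi A_N\Pi-Z)$, where $Z$ is symmetric of rank at most $s$. By interlacing and (5.1), its $2s$th eigenvalue is at least $e^{-2s}a_{k+3s}\ge\delta e^{2s}$. This proves (5.3).

Next let $\mathcal Q$ consist of the $q\in\mathbb P_d$ with $\max_{i>k}|q(\lambda_i)|\le2N^3$. Their value vectors lie in a space of dimension at most $d+1$. The usual volume argument gives an $N^{-N}$-net $\mathcal Q_0\subset\mathcal Q$ for the seminorm $\max_{i>k}|q(\lambda_i)|$, with

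$$\log|\mathcal Q_0|\le CdN\log N=O(n_\delta^{2-3\gamma}\log n_\delta)=o(s^2). \tag{5.4}$$

Take $\xi$ Gaussian, with mean zero and covariance $I/(4N)$. Its component along any unit vector has density at most $\sqrt N$. Consider the three conditions

$$\|\xi\|\le1,\qquad|y_i^*H\xi|\ge\frac{\delta\|y_i\|}{N^2}\quad(1\le i\le N),\qquad\|X_qH\xi\|>3\tau\delta\quad(q\in\mathcal Q_0). \tag{5.5}$$

The first fails with probability at most $1/4$, by Markov's inequality. The second fails with probability at most $2/\sqrt N$, because $\|Hy_i\|\ge\delta\|y_i\|$.

If the third fails for a given $q$, then by (5.3) there are $s$ fixed orthonormal directions in which the components of $\xi$ are at most $3\tau e^{-s}$ in modulus. Thus the third condition fails with probability at most

$$|\mathcal Q_0|\,(6\tau\sqrt Ne^{-s})^s,$$

which tends to zero by (5.4). We may therefore fix a $\xi$ satisfying (5.5).

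Suppose that $\|p(B)H\xi\|<2\tau\delta$ for some $p\in\mathbb P_n$. Multiplying by $y_i^*$ gives $|p(\lambda_i)|\le2\tau N^2\le N^3$ for all $i$. By a), some $q\in\mathcal Q_0$ differs from $p$ by at most $2N^{-N}$ at every $\lambda_i$ with $i>k$. By (3.1), and since $\delta\ge e^{-CN}$,

$$\|X_qH\xi\|\le\|X_pH\xi\|+e^{CN}N^{-N}\le3\tau\delta.$$

This contradicts (5.5). □

*Proof of Theorem 5.1.* Write $M=DP_N$, where $D$ is now nonnegative and diagonal of order $N$. Given $\xi\in E_N$ with $\|\xi\|\le1$, the data $b=A\xi+\delta\xi$ are admissible in Definition 2.1, and

$$P_Np(AM)b=p(A_ND)H\xi.$$

Thus (5.2) implies $n(M,\delta)>n$.

It suffices to establish (5.2) for positive $D$. Indeed, we can apply it to $D+tI$, let $t\downarrow0$ along a sequence for which the vectors $\xi$ converge, and pass to the limit for each fixed $p$. For the lower bounds it therefore remains to verify a) and b).

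*Part i).* Take $k=0$ and $n=d=\lfloor n_\delta^\gamma\rfloor$. Then a) holds with $q=p$.

If $q\in\mathbb P_d$, $\lambda>0$ and $|q(\lambda)|<1/2$, then some root $\zeta$ of $q$ satisfies

$$|\zeta|/(2d)\le\lambda\le2|\zeta|.$$

Otherwise every factor $|1-\lambda/\zeta|$ would be at least $1-1/(2d)$. Since $4d\le N$, Theorem 3.3 shows that these intervals together contain at most

$$dN^{1-\theta}\le2n_\delta^{1-6\gamma}\le s$$

eigenvalues. This proves b).

*Part ii), lower bound.* Take

$$n=n_\delta-(C_1+5)s,\qquad k=n+1+s,\qquad d=\lfloor n_\delta^{1-4\gamma}\rfloor.$$

Let $p$ be as in a). Corollary 4.4, applied to the indices $1,\dots,n+1$, gives

$$|p(z)|\le\exp(CN\log^2N),\qquad|z|\le\lambda_{n+1}.$$

For $i>k$, (3.9) gives

$$\lambda_i/\lambda_{n+1}\le\exp(-sN^{\theta-1})\le\exp(-n_\delta^{6\gamma}/2).$$

Let $q$ be the Taylor polynomial of $p$ at zero of degree $d$. By Cauchy's estimates,

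$$|p(\lambda_i)-q(\lambda_i)|\le2\exp\big(CN\log^2N-n_\delta^{1+2\gamma}/2\big)\le N^{-N},\qquad i>k.$$

This proves a).

If b) failed for some $q\in\mathbb P_d$, we could select $d+1$ indices with $|q(\lambda_i)|<e^{-s}$ and with consecutive differences at least $g=\lfloor s/d\rfloor\ge n_\delta^{3\gamma}/2$. Corollary 4.4 would give

$$1=|q(0)|\le\exp\big(Cn_\delta^{1-2\gamma}\log^2n_\delta-s\big),$$

which is false for small $\delta$.

*Part ii), upper bound.* Take $M=P_m$. By (3.2), the functions $Af$ with $\|f\|\le1$ are uniformly bounded and holomorphic in a fixed strip about the real $x$-axis. Their sine coefficients decay geometrically. Hence $\tilde A=P_mAP_m$ satisfies

$$\|A-\tilde A\|\le Ce^{-cm}=o(\delta^3).$$

Choose $n=n_\delta+C$ with $\sigma_{n+1}\le(\tau-1)\delta/2$. Let $p\in\mathbb P_n$ have the $n$ largest eigenvalues of $\tilde A$ as its roots. These are at least $c\delta$. Put $q(\lambda)=(1-p(\lambda))/\lambda$. On the spectrum of $\tilde A$ we have $0\le p\le1$ and $0\le q\le Cn/\delta$.

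The vector $\hat f=q(\tilde A)P_mb$ belongs to the space over which step $n$ minimizes, and $\|\hat f\|\le Cn/\delta$. Therefore

$$\|r_n\|\le\|b-A\hat f\|\le\|p(\tilde A)b\|+o(\delta)\le\sigma_{n+1}+\delta+o(\delta)\le\tau\delta.\qquad\square$$

**EXAMPLE 5.3.** On the unit square, take the coefficient $\beta$ of [4, Section 6.3], equal to 50 for $y\le1/2$ and to 8 otherwise. Let $\alpha(x)=1-\varepsilon\cos\pi x$, and omit the convection term. Rescaling to (2.1) gives

$$T=\frac\pi2\big(50^{-1/2}+8^{-1/2}\big)\approx0.78,$$

and (H) holds for $0\le\varepsilon\le0.2$.

For $\varepsilon=0$, a multiplier of rank $n_\delta+O(1)$ needs one step. For each fixed $\varepsilon\in(0,0.2]$, Theorem 5.1 and (2.5) give

$$\liminf_{\delta\to0}\ \min_{M\in\mathcal M_m}\frac{n(M,\delta)}{n(I,\delta)}\ge1,\qquad m=\lfloor n_\delta^{1+\gamma}\rfloor.$$

In particular, if the series is truncated at the noise level, after $m_0=n_\delta+O(1)$ terms, then at least $m_0-o(m_0)$ steps are needed in the worst case. ■

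## 6. Conclusions

The rank of the preconditioner, which bounds the number of steps in [4], cannot in general be replaced by any smaller fixed fraction of it. This holds for an analytic coefficient arbitrarily close to a constant, and for the best nonnegative sine multiplier on up to $n_\delta^{1+\gamma}$ modes. Among the coefficients satisfying (H), these preconditioners can give a bounded worst-case iteration count exactly when $\alpha$ is constant.

Theorem 5.1 is asymptotic, and its threshold for $\delta$ depends on the coefficients and may be very small. It does not conflict with the fast convergence observed in [4] at moderate noise levels. Theorem 4.2 holds at every step and for every rank.

The results do not cover signed or complex multipliers, parabolic problems, or preconditioners that retain the lateral operator $L$, such as that of [4, Section 6.3]. We leave open whether every nonconstant $\alpha$ satisfying (H) requires a number of steps proportional to $\log(1/\delta)$.
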